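\documentclass[a4paper,12pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\tm}{\tilde{\mu}}
\newcommand{\tn}{\tilde{\nu}}
\newcommand{\tpi}{\tilde{\pi}}
\newcommand{\tL}{\tilde{L}}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}

\begin{document}

\title{Geometric Sparse Regularization Along Wasserstein Geodesics: A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In Wasserstein dictionary learning, data on a geodesic are reconstructed equally well by its endpoints and by the endpoints of any longer geodesic containing it. Mueller, Aeron, Murphy, and Tasissa proved that their geometric sparse regularizer cannot decrease when the geodesic is extended. We give a simpler proof of their theorem. At distance $r$ from the start of a geodesic of length $L$, the regularizer equals $r(L-r)$, and moving the far endpoint outward increases $L$ while leaving $r$ fixed. The argument needs no division and no case distinction. It also gives the exact cost of an extension, and hence all cases of equality.
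\end{abstract}

\section{Introduction}

Dictionary learning describes a data set by a few atoms, together with coefficients that say how to combine the atoms into each observation \citep{olshausen1996}. When the observations are probability distributions, the combining can be done by Wasserstein barycenters \citep{agueh2011}. This is the \emph{Wasserstein dictionary learning (WDL)} model of \citet{schmitz2018}.

Reconstruction error alone does not identify the atoms, even when there are only two. Their barycenters trace a geodesic, and any extension of that geodesic fits the same data. To choose among such dictionaries, \citet{mueller2022} introduced the \emph{geometric sparse regularizer}, which charges
\begin{equation}\label{eq:R}
\sum_{j=1}^m \lambda_j W_2^2(\D_j,\eta)
\end{equation}
for representing a measure $\eta$ by atoms $\D_1,\dots,\D_m$ with weights $\lambda_1,\dots,\lambda_m$. Their main theorem states that, for $m=2$, extending the geodesic past one endpoint never lowers this charge. That theorem is the subject of the present paper.

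\textbf{Summary of Contributions:} We prove Theorem~1 of \citet{mueller2022}, under its original hypotheses, by writing its two sides as $r(L-r)$ and $r(\tL-r)$, where $L\le\tL$ are the lengths of the two geodesics. The only result we take without proof is that $W_2$ is a metric. The same computation gives the exact increase of the regularizer under one-sided and two-sided extensions, and so determines when the generating atoms are its only minimizer.

\textbf{Notations and Preliminaries:} All measures on $\R^d$ are Borel probability measures with finite second moment. We write $f_\#\pi$ for the pushforward of $\pi$ by $f$, and $\Pi(\mu,\nu)$ for the set of couplings of $\mu$ and $\nu$. For $t\in[0,1]$ and $\x,\y\in\R^d$, put $P_t(\x,\y)=(1-t)\x+t\y$.

\section{Background and Related Work}

\textbf{Geometric Regularization:} The Euclidean form of \eqref{eq:R} appears in dual quantization \citep{pages2012} and in local dictionary learning \citep{tasissa2023,mueller2024}, where minimizing it under exact reconstruction selects Delaunay simplices. The Wasserstein form is due to \citet{mueller2022}; see \citet{mallery2026} for a recent linearized approach to WDL. The arXiv text of \citet{mueller2022} contains the only proof of their theorem known to us, and our numbering and comparisons refer to it. We have not examined the proofs in the proceedings version \citep{mueller2023}.

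\textbf{Optimal Transport:} The Wasserstein-2 distance is given by
\[
W_2^2(\mu,\nu)=\min_{\pi\in\Pi(\mu,\nu)}\int\|\x-\y\|_2^2\,d\pi(\x,\y).
\]
It is a metric on the probability measures with finite second moment \citep[Section~7.1]{ambrosio2005}. A minimizer $\pi$ is an \emph{optimal plan}, and the curve $\mu_t=(P_t)_\#\pi$, $t\in[0,1]$, is its \emph{McCann interpolation} from $\mu$ to $\nu$ \citep{mccann1997}. This curve has constant speed \citep[Section~7.2]{ambrosio2005}. The standard short argument is included in Appendix~\ref{app:speed}.

\begin{proposition}\label{prop:speed}
Let $\pi$ be an optimal plan from $\mu$ to $\nu$, and let $\mu_t=(P_t)_\#\pi$. Then $W_2(\mu_u,\mu_v)=|u-v|\,W_2(\mu,\nu)$ for all $u,v\in[0,1]$.
\end{proposition}

\section{Geometric Sparse Regularization Under Geodesic Extension}

\textbf{The Regularizer as a Product of Distances:} Let $L=W_2(\mu,\nu)$. By Proposition~\ref{prop:speed}, the measure $\mu_t$ is at distance $tL$ from $\mu$ and $(1-t)L$ from $\nu$. Since $(1-t)t^2+t(1-t)^2=t(1-t)$,
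\begin{equation}\label{eq:product}
(1-t)W_2^2(\mu,\mu_t)+tW_2^2(\nu,\mu_t)
=t(1-t)L^2
=W_2(\mu,\mu_t)\,W_2(\mu_t,\nu).
\end{equation}
This evaluation is classical. The quantity $t(1-t)L^2$ is the optimal value of the two-measure barycenter problem \citep{agueh2011}. With $r=tL$, it is also the variance $r(L-r)$ of the distribution on $\{0,L\}$ with mean $r$, which is the extremal case of the inequality of \citet{bhatia2000}. Our contribution is the observation that, in this last form, it settles the extension problem at once.

\textbf{Extension From One Side:} The next definition restates Definition~1 of \citet{mueller2022}. Optimal plans need not be unique, so each pair of measures is understood to come with a chosen one.

\begin{definition}
Let $\pi$ be an optimal plan from $\mu$ to $\nu$, and $\tpi$ an optimal plan from $\tm$ to $\tn$. We write $(\tm,\tn)\in M(\mu,\nu)$ if for each $t\in[0,1]$ there is an $s\in[0,1]$ with $(P_s)_\#\tpi=(P_t)_\#\pi$.
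\end{definition}

Inequality \eqref{eq:main} below is Theorem~1 of \citet{mueller2022}, and the final assertion sharpens it. The proof is in Appendix~\ref{app:main}.

\begin{theorem}\label{thm:main}
Let $\pi$ and $\tpi$ be optimal plans from $\mu$ to $\nu$ and from $\mu$ to $\tn$, with $(\mu,\tn)\in M(\mu,\nu)$. If $s,t\in[0,1]$ and $\mu_t=(P_t)_\#\pi=(P_s)_\#\tpi$, then
\begin{equation}\label{eq:main}
(1-t)W_2^2(\mu,\mu_t)+tW_2^2(\nu,\mu_t)
\le(1-s)W_2^2(\mu,\mu_t)+sW_2^2(\tn,\mu_t).
\end{equation}
The right side exceeds the left by exactly $W_2(\mu,\mu_t)\,W_2(\nu,\tn)$.
\end{theorem}

In particular, equality holds if and only if $\mu_t=\mu$ or $\tn=\nu$.

\textbf{Comparison with the Original Proof:} Both proofs start from Proposition~\ref{prop:speed}. \citet{mueller2022} subtract the two sides of \eqref{eq:main}, express $s$ and $t$ as quotients of distances, and discard the nonnegative term $(t-s)W_2^2(\mu,\mu_t)$. They transform the remaining inequality through six equivalences, treat $\tn=\nu$ separately, and finish with a further estimate. Keeping the discarded term makes all of this unnecessary, because each side then factors and the two sides share the factor $W_2(\mu,\mu_t)$. Since no quotients occur, the degenerate cases $\mu=\nu$, $t=0$, and $\tn=\nu$ are covered by the same computation.

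\textbf{Extension From Both Sides:} The product formula also gives a quantitative form of Corollary~1 of \citet{mueller2022}. Exchanging $\tm$ with $\tn$, reversing $\tpi$, and replacing $s$ by $1-s$ leaves the regularizer unchanged. We may therefore label the atoms so that their interpolation meets $\mu$ before $\nu$.

\begin{corollary}\label{cor:two}
Let $\mu\ne\nu$, and let $(\tm,\tn)\in M(\mu,\nu)$ be labeled in this way. Put $L=W_2(\mu,\nu)$, $\alpha=W_2(\tm,\mu)$, and $\beta=W_2(\nu,\tn)$. If $\mu_t=(P_t)_\#\pi=(P_s)_\#\tpi$, then
\begin{equation}\label{eq:two}
(1-s)W_2^2(\tm,\mu_t)+sW_2^2(\tn,\mu_t)
=\bigl(tL+\alpha\bigr)\bigl((1-t)L+\beta\bigr).
\end{equation}
Hence $(\mu,\nu)$ minimizes the regularizer at $\mu_t$ over $M(\mu,\nu)$. For $0<t<1$ it is the only minimizer, up to the order of the atoms.
\end{corollary}

\begin{proof}
By Proposition~\ref{prop:speed}, the interpolation from $\tm$ to $\tn$ is isometric to an interval, and $W_2(\mu,\mu_t)+W_2(\mu_t,\nu)=W_2(\mu,\nu)$. So $\tm,\mu,\mu_t,\nu,\tn$ lie on that interval in this order, which gives $W_2(\tm,\mu_t)=tL+\alpha$ and $W_2(\mu_t,\tn)=(1-t)L+\beta$. Now \eqref{eq:two} is \eqref{eq:product} applied to $\tpi$ at time $s$. The right side of \eqref{eq:two} is nondecreasing in $\alpha,\beta\ge0$, and strictly increasing in each when $0<t<1$.
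\end{proof}

Uniqueness does require $0<t<1$. For example, take $\mu=\delta_0$ and $\nu=\delta_1$ on $\R$. At $t=0$, both $(\delta_0,\delta_1)$ and $(\delta_0,\delta_2)$ represent $\mu_t$ at zero cost.

\section{Conclusion}

For two atoms and exact reconstruction, the geometric sparse regularizer is the product of the distances from the data point to the atoms. Extending the geodesic can only enlarge these distances. This explains the theorem of \citet{mueller2022} and shows that one interior data point suffices to distinguish the generating pair from all of its extensions.

\textbf{Future Work:} \citet{mueller2022} ask for an analogue with $m\ge3$ atoms. Our argument does not address that question, since it relies on the atoms and the data lying on a single geodesic.

\appendix

\section{Proof of Proposition 1}\label{app:speed}

\begin{proof}
Let $L=W_2(\mu,\nu)$ and $0\le u\le v\le1$. Since $P_v(\x,\y)-P_u(\x,\y)=(v-u)(\y-\x)$, the coupling $(P_u,P_v)_\#\pi$ shows that $W_2(\mu_u,\mu_v)\le(v-u)L$. The triangle inequality and three applications of this bound give
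\[
L\le W_2(\mu_0,\mu_u)+W_2(\mu_u,\mu_v)+W_2(\mu_v,\mu_1)
\le uL+(v-u)L+(1-v)L=L.
\]
So each of the three bounds is an equality.
\end{proof}

\section{Proof of Theorem 1}\label{app:main}

\begin{proof}
Put $r=W_2(\mu,\mu_t)$, $L=W_2(\mu,\nu)$, and $\tL=W_2(\mu,\tn)$. By Proposition~\ref{prop:speed}, we have $r=tL=s\tL$, and the two sides of \eqref{eq:main} are
\begin{align*}
(1-t)\,t^2L^2+t\,(1-t)^2L^2&=tL\,(L-tL)=r(L-r),\\
(1-s)\,s^2\tL^2+s\,(1-s)^2\tL^2&=s\tL\,(\tL-s\tL)=r(\tL-r).
\end{align*}
Since $\nu$ lies on the interpolation from $\mu$ to $\tn$, the same proposition gives $\tL=L+W_2(\nu,\tn)$. The second line therefore exceeds the first by $r\,W_2(\nu,\tn)\ge0$.
\end{proof}

\end{document}
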